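# MINIMAX RATES OF BLOCKWISE IMPUTATION UNDER A SPARSE GAUSSIAN GRAPH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Blockwise imputation regresses a missing covariate on only some of the data sources, so its coefficients need not be sparse even when the conditional dependence graph is. This paper determines how accurately they can be learned. We consider Gaussian covariates with fixed maximum degree $d\ge4$ and fixed condition number $\kappa$. The $p$ covariates form a fixed number of sources of comparable size, which are missing completely at random. Each missing group has $N$ samples, and $p\ge N\gg\log p$. The usual imputation step has worst-case squared error of exact order $(\log p/N)^{\theta}$, where $\theta=\log q^{-2}/\log\{(d-1)q^{-2}\}<1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This rate is minimax when some source is never observed together with one of the predicting sources. For all other patterns, an iterated imputation attains the optimal rate $\log p/N$ if $\theta>1/2$. It does so by using groups in which the imputed variable is never observed. The threshold $1/2$ cannot be lowered uniformly over patterns. The lower bounds rest on an exact representation of regressions with many independent predictors as marginals of bounded-degree, well-conditioned graphical models.

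## 1. Introduction

Studies that merge several modalities rarely measure every modality on every subject. A dementia cohort, for example, may have magnetic resonance imaging and gene expression for some patients, and magnetic resonance and positron emission imaging for others. The blockwise imputation (BI) of Xue and Qu (2021) and Xue, Ma and Li (2021) fills in a block missing from a recipient group by means of a donor group. In the donor group, each variable of the block is regressed on the sources that the two groups share.

To make these regressions learnable in high dimensions, Xue, Ma and Li (2021, Assumption (A3)) require bounded eigenvalues and a sparse regression of each covariate on *all* the others. For Gaussian covariates, this means a sparse graph. The regression that BI fits, however, leaves out whole sources, and a marginal of a sparse graphical model need not be sparse. This raises two questions. How accurately can a blockwise imputation be learned under a sparse graph? Which groups are needed to learn it?

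Let $X\sim N(0,\Sigma)$ be the $p$-dimensional covariate vector. We assume that $\Omega=\Sigma^{-1}$ belongs to
$$
\mathcal F_p(d,\kappa)=\Big\{\Omega:\ \max_i\#\{l\ne i:\Omega_{il}\ne0\}\le d,\ \ (1-\rho)I\preceq\Omega\preceq(1+\rho)I\Big\},\qquad \rho=\frac{\kappa-1}{\kappa+1}.
$$
Up to a known rescaling of $X$, this is the Gaussian case of (A3), with sparsity $d$ and eigenvalue bound $\sqrt\kappa$.

The covariates are divided into $S$ sources and the samples into $R$ groups. Group $r$ observes $X_{a(r)}$, where $a(r)$ is a union of sources. Fix a union of sources $A$, a variable $j\notin A$, and a donor group $k$ with $A\cup\{j\}\subseteq a(k)$. The target is the coefficient vector in
$$
E(X_j\mid X_A)=\gamma_j^\top X_A,\qquad \gamma_j=\Sigma_{AA}^{-1}\Sigma_{Aj}.
$$
The loss $\|\hat\gamma_j-\gamma_j\|_2^2$ is within constant factors of the excess mean squared error of the imputed value.

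Say that two sources *meet* if some group observes both. There are three types of missing pattern.

- **Type I.** Some source does not meet some source in $A$.
- **Type II.** Every source meets every source in $A$, but some two sources do not meet.
- **Type III.** Every two sources meet.

In Xue, Ma and Li (2021), $A=a(r)\cap a(k)$ and $a(r)\cup a(k)=[1:p]$. An incomplete donor on its own is then of Type I. Adding the recipient $r$ makes the pattern Type II.

### 1.1 Related Works

Yu et al. (2020) estimate a sparse regression vector from blockwise missing data using pairwise covariances, and Risebrow and Berrett (2026) obtain minimax rates for that problem. Their target is sparse by assumption. Song, Lin and Zhou (2024) assume that the regression within each pattern is sparse. These works do not determine how much sparsity a pattern inherits from the full model.

Latent variable graphical models are usually studied with few hidden variables, so that marginalization is a low-rank perturbation (Chandrasekaran, Parrilo and Willsky, 2012; Meng, Eriksson and Hero, 2014). A missing source, in contrast, hides a constant fraction of the variables. Vinci, Dasarathy and Allen (2019) study edge recovery when some pairs are never observed together. Kelner et al. (2021) construct graphical models on which every preconditioned Lasso fails, with a condition number that may grow polynomially. We are not aware of an earlier minimax rate for regression within a marginal of $\mathcal F_p(d,\kappa)$.

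Several of our tools are classical. Approximating a sparse inverse by polynomials is due to Demko, Moss and Smith (1984); see Benzi and Razouk (2007) for general graphs. Rates under approximate sparsity are given by Raskutti, Wainwright and Yu (2011). Precision matrices are estimated from pairwise covariances by Loh and Wainwright (2012) and Kolar and Xing (2012). The Type III bound below is a routine application of that idea and is included for comparison.

### 1.2 Main Contributions

Define
$$
b=d-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac12+\frac{\log(1/q)}{\log b},\qquad \theta=1-\frac1{2\alpha}.
$$
Then $\theta>1/2$ if and only if $bq^2<1$. Under the conditions of Section 3, the minimax squared error is as follows.

| Pattern | Minimax squared error |
|---|---|
| Type I | $\asymp(\log p/N)^\theta$ |
| Type II, $\theta>1/2$ | $\asymp\log p/N$ |
| Type II, any $\theta$ | $\lesssim(\log p/N)^\theta$, and $\gtrsim N^{-3\theta}$ if $p\ge N^2$ |
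| Type III | $\asymp\log p/N$ |

In addition, whenever $\theta<1/2$, some Type II pattern has error at least of order $N^{-1+\varepsilon}$, with $\varepsilon>0$. The exact Type II exponent for $\theta\le1/2$ is not determined here.

The main technical contribution is a construction that removes all correlation among the leaves of a hidden tree. It keeps the degree and the condition number, and loses only a constant factor of the signal.

### 1.3 Notation

For a matrix $M$, $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ denote the operator, Frobenius and entrywise maximum norms, and $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. Write $E_m=\mathbf 1_m\mathbf 1_m^\top-I_m$, $B=A^c$ and $\lambda=(\log p/N)^{1/2}$. For $l\in B$, let $\gamma_l=\Sigma_{AA}^{-1}\Sigma_{Al}$, and let $\Gamma$ have rows $\gamma_l^\top$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities held fixed in Section 3 and on the tuning constants. We often use $\rho=2q/(1+q^2)$ and $q^2=b^{1-2\alpha}$.

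## 2. Estimation of the Imputation Coefficients

For two sources that meet, the corresponding block of $\hat\Sigma$ is the matrix of sample second moments in a group that observes both. Group $k$ is used whenever possible.

### 2.1 Blockwise Imputation

The BI step is the Dantzig selector (Candès and Tao, 2007) in the donor group. We write it in its standard form,
$$
\hat\gamma_j^{\rm BI}\in\arg\min_v\|v\|_1\quad\text{subject to}\quad\|\hat\Sigma_{Aj}-\hat\Sigma_{AA}v\|_\infty\le\tau .
$$

### 2.2 Pooled Imputation

In a Type III pattern, all of $\hat\Sigma$ is available. Following Cai, Liu and Luo (2011), estimate column $l$ of $\Omega$ by minimizing $\|v\|_1$ subject to $\|\hat\Sigma v-e_l\|_\infty\le\tau$. Set entries of absolute value at most $\tau'$ to zero, and call the resulting matrix $\hat\Omega$. Let $\hat\gamma_j^{\rm P}$ be row $j$ of $-\hat\Omega_{BB}^{-1}\hat\Omega_{BA}$.

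### 2.3 Iterated Imputation

In a Type II pattern, part of $\hat\Sigma$ is unavailable, but $\hat\Sigma_{Al}$ exists for every $l$. We therefore impute *every* variable outside $A$ from $X_A$, and reuse the imputations as predictors.

Let $T=\lfloor\log_2\{N/(C_0\log p)\}\rfloor$. Split each group into disjoint batches of sizes $N_t=\lfloor2^{t-T-1}N\rfloor$, $t\in[1:T]$, and compute $\hat\Sigma^{(t)}$ from batch $t$. Start from $\hat\gamma_l^{(0)}=0$. In round $t$, let $\mathcal V_t$ be the set of linear combinations of at most $D$ vectors from the dictionary
$$
\{e_u:u\in A\}\cup\{\hat\gamma_l^{(t-1)}:l\in B\}.
$$
For each $l\in B$, set
$$
\hat\gamma_l^{(t)}\in\arg\min_{v\in\mathcal V_t}\big\{v^\top\hat\Sigma_{AA}^{(t)}v-2v^\top\hat\Sigma_{Al}^{(t)}\big\},\tag{2.1}
$$
with value zero if the minimum is not attained. The estimator is $\hat\gamma_j^{(T)}$.

**Remark 1.** The iteration resembles chained equations (van Buuren and Groothuis-Oudshoorn, 2011). Here, however, every predictor is a function of $X_A$ alone, and the iteration serves to find a dictionary in which $\gamma_j$ is sparse.

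## 3. Theoretical Justifications

We assume the following throughout.

**(C1)** The groups are independent, and Group $r$ consists of $N$ independent copies of $X_{a(r)}$.

**(C2)** The numbers $S$ and $R$ are fixed, and each source has at least $c_*p$ variables for a fixed $c_*>0$.

**(C3)** $\Omega\in\mathcal F_p(d,\kappa)$, where $d\ge4$ and $\kappa>1$ are fixed.

**(C4)** $N\to\infty$, $p\ge N$ and $\log p=o(N)$.

All statements are for sufficiently large $N$. The minimax squared error $\mathcal R$ is the infimum of those $x$ for which some estimator satisfies $P(\|\hat\gamma_j-\gamma_j\|_2^2>x)\le1/4$ for all $\Omega\in\mathcal F_p(d,\kappa)$.

The first two theorems give the exact rate of BI.

**Theorem 1.** *Let $\tau$ be a sufficiently large constant multiple of $\lambda$. With probability at least $1-C/p$,*
$$
\|\hat\gamma_j^{\rm BI}-\gamma_j\|_2^2\lesssim(\log p/N)^\theta .
$$

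**Theorem 2.** *For every Type I pattern, $\mathcal R\gtrsim(\log p/N)^\theta$. In any pattern, the same lower bound holds for estimators that use only an incomplete donor group, and for estimators that use only the variables in $A\cup\{j\}$.*

Thus BI has worst-case error of exact order $(\log p/N)^\theta$. With $\kappa=9$, for instance, $\theta\approx0.56$ for $d=4$ and $\theta\approx0.39$ for $d=10$. This is the rate of regression over an $\ell_{1/\alpha}$ ball (Raskutti, Wainwright and Yu, 2011). Marginalization thus turns exact sparsity into approximate sparsity, with an index determined by $d$ and $\kappa$.

The natural candidate for a hard model is a hidden tree with $X_j$ at its root and the predictors at its leaves. This does not suffice, because the correlations among the leaves reveal which predictors belong to the tree. The following proposition removes those correlations exactly. For $t\in\mathbb R^m$, let
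$$
K(t)=\begin{pmatrix}1&t^\top\\t&I_m\end{pmatrix}.
$$
We call the first coordinate the *centre* and the others the *inputs*.

**Proposition 1.** *There are constants $c_1\in(0,1/2]$ and $C$, depending only on $(d,\kappa)$, with the following property. For every $m\ge1$ and every $t\in\mathbb R^m$ with $\|t\|_\infty\le c_1m^{-\alpha}$, the law $N\{0,K(t)\}$ is a marginal of a model in $\mathcal F_{p'}(d,\kappa)$, where $p'\le Cm\log^C(em)$.*

The next theorem shows what the other groups contribute.

**Theorem 3.** *For every pattern, $\mathcal R\gtrsim\log p/N$. Each of the following bounds holds with probability at least $1-C/p$.*

*(a) In a Type III pattern, $\|\hat\gamma_j^{\rm P}-\gamma_j\|_2^2\lesssim\log p/N$ for suitable $\tau,\tau'\asymp\lambda$.*

*(b) In a Type II or III pattern with $\theta>1/2$, $\|\hat\gamma_j^{(T)}-\gamma_j\|_2^2\lesssim\log p/N$ for suitable constants $D$ and $C_0$.*

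Part (b) covers every recipient–donor pair of Xue, Ma and Li (2021). An incomplete donor identifies $\gamma_j$, and the recipient contains no observation of $X_j$. Even so, when $\theta>1/2$, adding the recipient improves the minimax rate from $(\log p/N)^\theta$ to $\log p/N$.

The last theorem shows that some restriction on $\theta$ is needed in every Type II pattern, and that $1/2$ is the smallest threshold valid for all of them.

**Theorem 4.** *(a) For every Type II pattern, if $p\ge N^2$, then $\mathcal R\gtrsim N^{-3\theta}$.*

*(b) If $\theta<1/2$, there are $S$ and $\varepsilon>0$, depending only on $(d,\kappa)$, such that $\mathcal R\gtrsim N^{-1+\varepsilon}$ in the following Type II pattern. The sources are $A,H_1,\dots,H_{S-1}$, Group $r$ observes $A\cup H_r$, and $j\in H_{S-1}$.*

Since $\theta\to0$ as $d\to\infty$, the theorems also characterize the favourable designs. For polynomially growing $p\ge N^2$, a pattern permits the rate $\log p/N$ for all $(d,\kappa)$ if and only if every two sources meet.

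## 4. Discussion

A sparse graph does not make the imputation step as accurate as a sparse regression. The usual rate can be restored by groups that the step ignores: always if all sources meet, and when $\theta>1/2$ if every source meets the predicting ones.

These results concern the imputation itself. They do not by themselves contradict the bounds of Xue, Ma and Li (2021) for the response coefficients, because an estimating equation can be less sensitive to imputation error than the $\ell_2$ loss is.

Some questions remain open. The exact Type II exponent for $\theta\le1/2$ is unknown, and it may depend on the pattern. The proof of Proposition 1 uses $2(d-2)>d-1$, so it does not cover $d=3$. The search in (2.1) takes polynomial time for fixed $(d,\kappa)$, but the exponent is large, and a convex version would be useful. No numerical study is reported here.

## Supplementary Material

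We use three standard facts.

*Bernstein's inequality.* Consider the product of two centered, jointly Gaussian variables with bounded variances. The average of $n$ independent copies is within $C(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$.

*Fano's inequality.* If $s$ is uniform on a finite set $\mathcal S$, any rule for recovering $s$ from data $\mathcal D$ errs with probability at least $1-\{\mathrm{MI}(s;\mathcal D)+\log2\}/\log|\mathcal S|$. The mutual information satisfies $\mathrm{MI}(s;\mathcal D)\le\max_s\mathrm{KL}(P_s,Q)$ for every law $Q$.

*Packings* (Massart, 2007, Lemmas 4.7 and 4.10). There is a set $\mathcal S_m\subseteq\{-1,1\}^m$ with $\log|\mathcal S_m|\ge m/8$ and Hamming distances at least $m/4$. For $n\ge4m$, there is a family of $m$-subsets of $[1:n]$ with log-cardinality at least $cm\log(n/m)$ and symmetric differences of size at least $m/2$.

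### S1. Proof of Theorem 1

**Lemma 1.** *We have $\|\Gamma\|\le\rho/(1-\rho)$. For each $\ell\ge1$, there are matrices $U,V$ such that $\Gamma=U\Gamma+V$, $\|U\|\le2q^\ell$, and each row of $[U,V]$ has at most $2b^\ell$ nonzero entries.*

*Proof.* Put $W=I-\Omega$. Then $\|W\|\le\rho$ and $\Gamma=(I-W_{BB})^{-1}W_{BA}$, which gives the first claim.

Let $f(x)=\mathrm{Ch}_\ell(x/\rho)/\mathrm{Ch}_\ell(1/\rho)$, where $\mathrm{Ch}_\ell$ is the Chebyshev polynomial. Since $\mathrm{Ch}_\ell(1/\rho)=(q^\ell+q^{-\ell})/2$, we have $|f|\le2q^\ell$ on $[-\rho,\rho]$. Since $f(1)=1$, the function $g(x)=\{1-f(x)\}/(1-x)$ is a polynomial of degree $\ell-1$. Take $U=f(W_{BB})$ and $V=g(W_{BB})W_{BA}$. Row $l$ of $[U,V]$ is supported within graph distance $\ell$ of $l$. That ball has at most $1+d(b^\ell-1)/(b-1)\le2b^\ell$ vertices. ∎

Let $v^\circ$ minimize
$$
(v-\gamma_j)^\top\Sigma_{AA}(v-\gamma_j)+\lambda^2\|v\|_0,
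$$
and put $m=\|v^\circ\|_0$. Compare $v^\circ$ with row $j$ of $V$, choosing $b^\ell\asymp\lambda^{-1/\alpha}$. This gives
$$
\|v^\circ-\gamma_j\|_2^2+m\lambda^2\lesssim q^{2\ell}+b^\ell\lambda^2\asymp\lambda^{2\theta}.\tag{S.1}
$$
Optimizing coordinate $i$ of $v^\circ$ lowers the quadratic term by $\{\Sigma_{AA}(v^\circ-\gamma_j)\}_i^2/\Sigma_{ii}$ and raises the penalty by at most $\lambda^2$. Hence $\|\Sigma_{Aj}-\Sigma_{AA}v^\circ\|_\infty\lesssim\lambda$. The residual $X_j-X_A^\top v^\circ$ has bounded variance. By Bernstein's inequality, $v^\circ$ is therefore feasible for the Dantzig selector with probability at least $1-C/p$.

On that event, $\delta=\hat\gamma_j^{\rm BI}-v^\circ$ satisfies
$$
\|\delta\|_1\le2\sqrt m\,\|\delta\|_2,\qquad \delta^\top\hat\Sigma_{AA}\delta\le2\tau\|\delta\|_1 .
$$
By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cN}$, all $v$ satisfy
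$$
\|\hat\Sigma_{AA}^{1/2}v\|_2\ge\tfrac14\|\Sigma_{AA}^{1/2}v\|_2-9\max_i\Sigma_{ii}^{1/2}\,\lambda\|v\|_1 .
$$
Since $m\lambda^2\to0$, we obtain $\|\delta\|_2^2\lesssim m\lambda^2$. The theorem follows from (S.1). ∎

### S2. Proof of Proposition 1

#### S2.1 Networks

A *network* is a centered Gaussian vector with precision matrix $I-W$, some of whose coordinates, or vertices, are designated as *terminals*. It must satisfy two conditions.

1. In the graph of $W$, all vertices have degree at most $d$, and terminals have degree at most $d-1$.
2. $-\rho J\preceq W\preceq\rho J$, where $J$ is diagonal, with entries $1/2$ at terminals and $1$ elsewhere.

The precision matrix of a network with $p'$ vertices lies in $\mathcal F_{p'}(d,\kappa)$. Independent unions of networks are networks, and any terminal may be redesignated as a nonterminal.

A correlation matrix is *realizable* if it is the covariance of the terminals of a network whose terminals have degree at most one. The *size* of the realization is its number of vertices.

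**Gluing.** Take two networks, and identify a set $O$ of terminals of the first with terminals of the second. Suppose that, in the second network, these terminals have degree at most one and joint law $N(0,I)$. Draw the first network, and then draw the rest of the second from its conditional law given $O$.

The joint density is the product of the two densities divided by the standard normal density on $O$. Hence $W=W_1+W_2$. Declaring $O$ nonterminal gives $J=J_1+J_2$, and the degrees on $O$ are at most $d$. The result is therefore a network. Gluing does not change the law of the first network.

**Lemma 2.** *There is a constant $c_0\in(0,1/2)$ with the following properties. Put $\sigma_0=2\log_2(1/c_0)$ and $w_i=c_0^3i^{-\sigma_0}$.*

*(a) Every correlation matrix of order at most three, with off-diagonal entries in $[-c_0,c_0]$, is realizable with size at most six.*

*(b) If a network has terminal covariance $M$, and $\Lambda$ is diagonal with entries in $[-c_0,c_0]$, then $I+\mathrm{off}(\Lambda M\Lambda)$ is realizable with at most twice as many vertices.*

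*(c) If $I+M_1,\dots,I+M_n$ are realizable matrices of order $m$, and $0\le x_i\le w_i^2$, then $I+\sum_ix_iM_i$ is realizable. Its size is at most the sum of the sizes plus $12mn$.*

*Proof.* Below, $\zeta$ denotes independent standard normal noise.

(a) To realize $I+M$, take $\xi\sim N(0,I+M/\eta^2)$ and terminals $\eta\xi+(1-\eta^2)^{1/2}\zeta$. The graph is contained in a triangle with pendant edges. If $\|M\|_\infty\le\eta^3$, the precision matrix tends to $I$ as $\eta\to0$. Thus $\|W\|\le\rho/2$ for small fixed $\eta$, and we take $c_0\le\eta^3$.

(b) A terminal $Z_u$ has variance $M_{uu}\le1/(1-\rho)$. Replace it by the new terminal
$$
\Lambda_{uu}Z_u+(1-\Lambda_{uu}^2M_{uu})^{1/2}\zeta_u .
$$
This glues on a two-vertex network, whose precision matrix is within $\rho/2$ of $I$ when $c_0$ is small.

(c) We first realize $K(t)$ for any $t\in\mathbb R^n$ with $|t_i|\le w_i$. Gluing $K(c_0,c_0)$ onto the centres of independent realizations of $K(t')$ and $K(t'')$ realizes $K(c_0t',c_0t'')$. By Kraft's inequality, there is a full binary tree with $n$ leaves in which leaf $i$ has depth at most $2+2\log_2i$. Start at each leaf with a matrix of order two from (a), and merge upwards. This realizes $K(t)$ with size at most $12n$.

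Now take independent realizations $Z^1,\dots,Z^n$ of the given matrices. For each $u\in[1:m]$, glue $K(\sqrt{x_1},\dots,\sqrt{x_n})$ onto $(Z_u^1,\dots,Z_u^n)$. The new terminals are
$$
\sum_i\sqrt{x_i}\,Z_u^i+\Big(1-\sum_ix_i\Big)^{1/2}\zeta_u,
$$
and they have the required covariance. ∎

#### S2.2 Trees and butterflies

Consider layers $Z_0,\dots,Z_\ell$, of which the first and last are terminal. The only nonzero blocks of $W$ are $W_{i,i-1}=W_{i-1,i}^\top=(\rho/2)P_i$, where $\|P_i\|\le1$. Condition 2 holds because
$$
|z^\top Wz|\le\frac\rho2\sum_{i=1}^\ell(\|z_{i-1}\|_2^2+\|z_i\|_2^2)=\rho z^\top Jz .
$$
We use two instances, both of which satisfy Condition 1.

- **The tree.** Layer $i$ has $b^{\ell-i}$ vertices, and $P_i$ joins each of them to its $b$ children with weight $b^{-1/2}$. Thus $P_iP_i^\top=I$.
- **The butterfly,** which is the graph of the fast Fourier transform (Cooley and Tukey, 1965). Here $\ell$ is even, and $n_1,\dots,n_\ell$ alternate between $2$ and $d-2$. Each layer is indexed by $\prod_i[1:n_i]$, and $P_i$ averages over coordinate $i$. The $P_i$ are commuting orthogonal projections.

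Put $\bar n=\{2(d-2)\}^{1/2}$, $\bar P_h=P_h\cdots P_1$, $\Pi_h=\bar P_h^\top\bar P_h$ and $\Pi_0=I$. The matrix $\Pi_h$ averages over blocks of a common size $m_h$. For the tree $m_h=b^h$, and for the butterfly $m_h\asymp\bar n^h$.

**Lemma 3.** *In both networks,*
$$
\mathrm{cov}(Z_0)=\sum_{h=0}^\ell g_h\Pi_h,\qquad \mathrm{cov}(Z_\ell,Z_0)=g^*\bar P_\ell,
$$
*where $0\le g_h\le q^{2h}(1-\rho^2)^{-1/2}$ and $g^*\ge(1-q^4)q^\ell$.*

*Proof.* Expand $(I-W)^{-1}=\sum_nW^n$ over nearest-neighbour walks on $\{0,\dots,\ell\}$, giving a walk of length $n$ the weight $(\rho/2)^n$. A walk from $0$ to $0$ with maximum $h$ contributes its weight times $\Pi_h$. A walk from $0$ to $\ell$ contributes its weight times $\bar P_\ell$. For the butterfly, this holds because the $P_i$ are commuting projections. For the tree, cancel each down-step followed by an up-step, which changes neither the endpoints nor the maximum.

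Thus $g_h$ is the total weight of the walks from $0$ to $0$ with maximum $h$. Reflection after the first visit to $h$ maps them injectively to walks on $\mathbb Z$ from $0$ to $2h$. The latter have total weight
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(2hx)}{1-\rho\cos x}\,dx=\frac{q^{2h}}{\sqrt{1-\rho^2}} .
$$
The number $g^*$ is the corner entry of the inverse of the tridiagonal matrix of order $\ell+1$ with diagonal $1$ and off-diagonal $-\rho/2$. That matrix has determinant $(1+q^2)^{-\ell-1}\sum_{i=0}^{\ell+1}q^{2i}$. Hence $g^*=q^\ell(1+q^2)/\sum_{i=0}^{\ell+1}q^{2i}\ge(1-q^4)q^\ell$. ∎

#### S2.3 Equicorrelation matrices

Call $\sigma>0$ *admissible* if there are $c,C>0$ such that $I+yE_m$ is realizable with size at most $Cm\log^C(em)$, for all $m$ and all $|y|\le cm^{-\sigma}$.

To prove admissibility, it suffices to treat $m$ in a geometric sequence and, for each sign, one $y$ with $|y|\gtrsim m^{-\sigma}$. Indeed, terminals can be discarded, and Lemma 2(c) with $n=1$ scales $y$ down.

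If $\sigma$ is admissible and $\Pi_h$ has order $m$, independent unions show that
$$
I-y\,\mathrm{off}(\Pi_h)\ \text{ is realizable for }\ 0\le y\le cm_h^{1-\sigma},\tag{S.2}
$$
with size at most $Cm\log^C(em)$.

**Lemma 4.** *Some $\sigma<2\alpha$ is admissible.*

*Proof.* **Step 1: $\sigma_0$ is admissible.** Suppose $I+yE_m$ is realized, with $|y|\le c_0$. Onto each terminal, glue the first coordinate of a matrix of order three whose $(1,2)$ and $(1,3)$ entries are $c_0$ and whose $(2,3)$ entry is $c_0^2y$. This realizes $I+c_0^2yE_{2m}$ with at most $6m$ new vertices. Starting from $m=1$ and $y=\pm c_0$, we obtain $y=\pm c_0m^{-\sigma_0}$ with size $O(m)$ for every power of two.

**Step 2: improving the exponent.** Define $\nu>0$ by $q=\bar n^{-\nu}$, and suppose $\sigma$ is admissible. Take a butterfly with $m=\bar n^\ell$ vertices per layer. For each $u$, glue $K(c_0,\pm c_0)$ onto $(Z_{0,u},Z_{\ell,u})$, using the same sign for all $u$. Then apply Lemma 2(b) with $\Lambda=c_0I$. By Lemma 3, this realizes $I+M_1$ with size $O(m\ell)$, where
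$$
M_1=c_0^4\Big\{\pm\frac{2g^*}{m}E_m+\sum_{h=1}^\ell g_h\,\mathrm{off}(\Pi_h+\Pi_h')\Big\}.
$$
Here $\Pi_h'$ averages over the last $h$ coordinates. Its blocks also have size of order $\bar n^h$.

Apply Lemma 2(c) with $n=2\ell+1$. Give $M_1$ the weight
$$
x=c\,w_n^2\min\{1,m^{1+2\nu-\sigma}\}.
$$
Give weight $w_n^2$ to each of $-y_h\,\mathrm{off}(\Pi_h)$ and $-y_h\,\mathrm{off}(\Pi_h')$, where $y_h=xc_0^4g_h/w_n^2$. For $1\le h\le\ell$, we have $g_h\lesssim\bar n^{-2\nu h}$ and $\min\{1,m^{1+2\nu-\sigma}\}\le\bar n^{h(1+2\nu-\sigma)}$. So $y_h$ is in the range of (S.2) if $c$ is small.

The sum over $h$ cancels exactly, leaving $I\pm yE_m$ with
$$
y=2xc_0^4g^*/m\gtrsim\ell^{-2\sigma_0}\min\{m^{-1-\nu},m^{-\sigma+\nu}\}.
$$
The size bound has grown by a factor $O(\log m)$. Hence every $\sigma'>\max\{1+\nu,\sigma-\nu\}$ is admissible.

After finitely many repetitions, any given $\sigma>1+\nu$ is admissible. Finally, $\bar n^2=2(d-2)>b$ because $d\ge4$, and so
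$$
1+\nu=1+\frac{\log(1/q)}{\log\bar n}<1+\frac{2\log(1/q)}{\log b}=2\alpha .\qquad∎
$$

#### S2.4 Decorrelating the leaves

A *broadcast* of strength $t$ consists of a standard normal centre $Z$ and outputs $tZ+(1-t^2)^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard normals. The next lemma contains Proposition 1.

**Lemma 5.** *For some $c_1\in(0,1/2]$, the following are realizable with size at most $Cm\log^C(em)$: the matrix $K(t)$, for $t\in\mathbb R^m$ with $\|t\|_\infty\le c_1m^{-\alpha}$; and a broadcast with $m$ outputs and strength in $[0,c_1m^{-\alpha}]$.*

*Proof.* By discarding terminals, we may assume $m=b^\ell$. Apply Lemma 2(b) to the tree with $\Lambda=c_0I$, obtaining $I+M_1$. The root–leaf entries of $M_1$ all equal $c_0^2g^*b^{-\ell/2}\gtrsim m^{-\alpha}$. Its leaf block is $c_0^2\sum_{h\ge1}g_h\,\mathrm{off}(\Pi_h)$.

Fix an admissible $\sigma<2\alpha$. In Lemma 2(c), give $M_1$ a weight $x\le w_1^2$. Give weight $w_{h+1}^2$ to $-y_h\,\mathrm{off}(\Pi_h)$, extended by an isolated root, where
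$$
y_h=xc_0^2g_h/w_{h+1}^2\le Cx(h+1)^{2\sigma_0}b^{h(1-2\alpha)}.
$$
Because $\sigma<2\alpha$, there is a constant $x>0$, independent of $\ell$, for which every $y_h$ is in the range of (S.2). The leaf block cancels, and we have realized $K(t_0\mathbf 1_m)$ with $t_0\gtrsim m^{-\alpha}$. Lemma 2(b) then gives $K(t)$ for every $t$ with $\|t\|_\infty\le c_0^2t_0$.

A broadcast of strength $t$ has covariance $K(t\mathbf 1_m)+t^2(0\oplus E_m)$. Apply Lemma 2(c) to $K(t\mathbf 1_m/w_1^2)$ and $I+(t/w_2)^2(0\oplus E_m)$, with weights $w_1^2$ and $w_2^2$. Both matrices are realizable if $c_1$ is small, the second by Lemma 4. ∎

### S3. Proof of Theorem 2

In this and later constructions, all variables not mentioned are independent standard normals.

Let $H$ be a source that does not meet a source $A_1\subseteq A$. Since Group $k$ observes $A\cup\{j\}$, the source $H$ is disjoint from that set. Put $m=\lceil\lambda^{-1/\alpha}\rceil$ and $t=\epsilon m^{-\alpha}\le\epsilon\lambda$, where $\epsilon\le c_1$ is a small constant. By (C4), $m\lesssim p^{1-\theta}$. Lemma 5 therefore realizes $K(t\mathbf 1_m)$ with $o(p)$ vertices.

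Place its centre at $j$, its nonterminal vertices at fixed positions in $H$, and its inputs at an $m$-subset $\mathcal I$ of $A_1$. The model lies in $\mathcal F_p(d,\kappa)$, with $\Sigma_{AA}=I$ and $\gamma_j=t\mathbf 1_{\mathcal I}$.

A group that misses $A_1$ has a law that does not depend on $\mathcal I$. A group that observes $A_1$ misses $H$. Each of its samples has divergence from the standard normal law at most
$$
-\tfrac12\log\det K(t\mathbf 1_m)=-\tfrac12\log(1-mt^2)\le mt^2 .
$$
The mutual information between $\mathcal I$ and the data is thus at most $RNmt^2\le R\epsilon^2m\log p$.

Let $\mathcal I$ be uniform on the packing of $m$-subsets of $A_1$, whose log-cardinality is at least $cm\log p$. The corresponding coefficient vectors are at squared distance at least $mt^2/2\asymp\lambda^{2\theta}$. Fano's inequality with small $\epsilon$ proves the first claim.

An incomplete donor alone forms a Type I pattern, which gives the second claim. For the third, place the nonterminal vertices at fixed positions outside $A\cup\{j\}$, which is possible by (C2), and use the same divergence bound. ∎

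### S4. Proof of Theorem 3

**Lower bound.** Let $X_j$ have correlation $\epsilon\lambda$ with a single, uniformly chosen variable in $A$. The mutual information is at most $R\epsilon^2\log p$, and the coefficient vectors are at squared distance $2\epsilon^2\lambda^2$. Fano's inequality applies for small $\epsilon$.

**Part (a).** With probability at least $1-C/p$, we have $\|\hat\Sigma-\Sigma\|_\infty\lesssim\lambda$. Each column $\omega_l$ of $\Omega$ has $\|\omega_l\|_1\le2\sqrt{d+1}$, so it is feasible for a suitable $\tau\asymp\lambda$. The minimizer $\tilde\omega_l$ then has bounded $\ell_1$ norm. The identity
$$
\tilde\omega_l-\omega_l=\Omega\{(\hat\Sigma\tilde\omega_l-e_l)+(\Sigma-\hat\Sigma)\tilde\omega_l\}
$$
gives $\|\tilde\omega_l-\omega_l\|_\infty\le C\lambda$. Take $\tau'=C\lambda$. Then $\hat\Omega-\Omega$ vanishes outside the support of $\Omega$, and its entries are bounded by $2\tau'$. Hence $\|\hat\Omega-\Omega\|\le2(d+1)\tau'$. Since $\Gamma=-\Omega_{BB}^{-1}\Omega_{BA}$ and $\Omega_{BB}\succeq(1-\rho)I$, the claim follows.

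**Part (b).** Since $bq^2<1$, we can fix $\ell$ with $66\kappa(bq^2)^{\ell/2}\le1$. Set $D=2b^\ell$.

Condition on the batches before round $t$. Consider all $l\in B$ and all subspaces spanned by $\gamma_l$ and at most $2D$ dictionary vectors. There are at most $p^{2D+1}$ such choices, and the subspaces have bounded dimension. Apply Bernstein's inequality on $1/4$-nets of their unit spheres, splitting $\hat\Sigma_{Al}^{(t)}$ by source. With probability at least $1-p^{-2}$, all $u,v$ in any one of these subspaces satisfy
$$
|u^\top(\hat\Sigma_{AA}^{(t)}-\Sigma_{AA})v|\le\delta_t\|u\|_2\|v\|_2,\qquad |u^\top(\hat\Sigma_{Al}^{(t)}-\Sigma_{Al})|\le\delta_t\|u\|_2,
$$
where $\delta_t=C(\log p/N_t)^{1/2}$. Choose $C_0$ so that $\delta_t\le1/4$ for all $t$. Since $\Sigma\succeq I/2$, the minimum in (2.1) is then attained.

Take $v\in\mathcal V_t$ and put $u=\hat\gamma_l^{(t)}-v$. Optimality gives
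$$
\tfrac14\|u\|_2^2\le u^\top\hat\Sigma_{AA}^{(t)}u\le2u^\top\hat\Sigma_{AA}^{(t)}(\gamma_l-v)+2u^\top(\hat\Sigma_{Al}^{(t)}-\hat\Sigma_{AA}^{(t)}\gamma_l).
$$
Both $\|\Sigma\|$ and $1+\|\gamma_l\|_2$ are at most $1/(1-\rho)\le\kappa$. Therefore
$$
\|\hat\gamma_l^{(t)}-\gamma_l\|_2\le11\kappa(\|v-\gamma_l\|_2+\delta_t).\tag{S.3}
$$

Let $\Delta_t=\max_{l\in B}\|\hat\gamma_l^{(t)}-\gamma_l\|_2$. With $U,V$ from Lemma 1, the vector $v=\sum_iU_{li}\hat\gamma_i^{(t-1)}+V_{l\cdot}^\top$ belongs to $\mathcal V_t$. It satisfies
$$
\|v-\gamma_l\|_2\le\|U_{l\cdot}\|_1\Delta_{t-1}\le(2b^\ell)^{1/2}\,2q^\ell\Delta_{t-1}\le\frac{\Delta_{t-1}}{22\kappa}.
$$
By (S.3), $\Delta_t\le\Delta_{t-1}/2+11\kappa\delta_t$. Since $\delta_t\lesssim2^{(T-t)/2}\lambda$ and $2^{-T}\lesssim\lambda^2$,
$$
\Delta_T\lesssim2^{-T}+\lambda\sum_{t=1}^T2^{-(T-t)/2}\lesssim\lambda .
$$
The failure probability is at most $Tp^{-2}\le1/p$. ∎

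### S5. Proof of Theorem 4(a)

Let $H$ and $H'$ be sources that do not meet, named so that $j\notin H$. Both lie outside $A$. Put
$$
m=\lfloor N^{1/(2\alpha)}\rfloor,\qquad t=(\epsilon/N)^{1/2},\qquad w=c_1m^{-2\alpha},
$$
where $\epsilon$ is a small constant. Draw $s$ uniformly from $\mathcal S_m$. Independently, draw $\pi(1),\dots,\pi(m^2)$ independently and uniformly from $[1:m]$. Let $n_u=|\pi^{-1}(u)|$. By Chernoff's bound, the event $\mathcal E$ that all $n_u$ lie in $[m/2,2m]$ has probability $1-o(1)$.

**Construction.** Let $X_1,\dots,X_m$ be variables in $A$. Make them the centres of independent broadcasts, each with strength $t$ and $2m$ outputs. Lemma 5 permits this for small $\epsilon$. Put all other vertices of these networks at fixed positions in $H$.

On $\mathcal E$, take a fixed realization of $K(w\mathbf 1_{m^2})$ and multiply its input $v$ by $s_{\pi(v)}$. Sign changes preserve both network conditions. Glue it on, identifying input $v$ with a distinct output of broadcast $\pi(v)$. Put its centre at $j$ and its nonterminal vertices at fixed positions in $H'$. The total size is $O(m^2\log^Cm)=o(p)$.

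The new vertices are generated from
$$
Y_v=t\,s_{\pi(v)}X_{\pi(v)}+(1-t^2)^{1/2}\zeta_v,\qquad v\in[1:m^2],\tag{S.4}
$$
by a kernel that does not depend on $(s,\pi)$. In particular, $X_j=w\sum_vY_v+(1-m^2w^2)^{1/2}\zeta$. Since $\Sigma_{AA}=I$, coordinate $u$ of $\gamma_j$ is $s_un_utw$.

Let $\mathcal D_1$ be the data from the groups that miss $H$, and $\mathcal D_2$ the remaining data. Let $Q$ be the law of $\mathcal D_2$ when the term $w\sum_vY_v$ is deleted from $X_j$. This law does not depend on $(s,\pi)$, because those groups miss $H'$. Off $\mathcal E$, generate $\mathcal D_1$ through (S.4) and $\mathcal D_2$ from $Q$. This convention changes error probabilities by $o(1)$.

**Information.** The data $\mathcal D_1$ are a fixed randomization of $n\le RN$ samples of $(X_1,\dots,X_m,Y)$. Let $x_u\in\mathbb R^n$ hold the samples of $X_u$. Given these vectors and $s$, the $m^2$ sample vectors of the $Y_v$ are independent, with common law
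$$
m^{-1}\sum_uN\{ts_ux_u,(1-t^2)I\}.
$$
Put $\eta=t^2/(1-t^2)$. The $\chi^2$ divergence of this mixture from $N\{0,(1-t^2)I\}$ is
$$
m^{-2}\sum_{u,u'}\{\exp(\eta s_us_{u'}x_u^\top x_{u'})-1\}.
$$
Using $\mathrm{KL}\le\chi^2$ and taking expectations,
$$
\mathrm{MI}(s;\mathcal D_1)\le m\{(1-2\eta)^{-n/2}-1\}+m^2\{(1-\eta^2)^{-n/2}-1\}\le C\epsilon m .
$$
On $\mathcal E$, the eigenvalue bound gives $\mathrm{var}(\sum_vY_v)\lesssim m^2$. Comparison with $Q$ therefore yields
$$
\mathrm{MI}\{(s,\pi);\mathcal D_2\}\lesssim Nm^2w^2\lesssim m^2/N=o(m).
$$
The two data sets are independent given $(s,\pi)$. Hence $\mathrm{MI}(s;\mathcal D_1,\mathcal D_2)$ is at most the sum of these two bounds.

**Conclusion.** For small $\epsilon$, Fano's inequality shows that every rule for recovering $s$ errs with probability at least $1/2$. On $\mathcal E$, an estimate with squared error below $(m/8)(mtw/2)^2$ has fewer than $m/8$ wrong signs, so it determines $s$. Thus
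$$
\mathcal R\gtrsim m^3t^2w^2\asymp m^{3-4\alpha}/N\asymp N^{-3\theta}.\qquad∎
$$

### S6. Proof of Theorem 4(b)

Here $1/2<\alpha<1$. Fix positive integers $h_1,h_2$ with $h_1(1-\alpha)\ge1$ and $h_2(1-\alpha)>h_1\alpha$. Set
$$
S=h_2+4,\qquad \varepsilon=\frac1{5(h_1+h_2)},\qquad F=\lfloor N^\varepsilon\rfloor,\qquad m=F^{h_1},\qquad L=mF^{h_2}\le N^{1/5}.
$$
For $s\in\mathcal S_m$, we build a network in $S-1$ stages, using Lemma 5 at each one. The vertices created at stage $r$ are placed in $H_r$.

**Construction.** At stage 1, let $X_1,\dots,X_m$ be variables in $A$. Make each $X_u$ the centre of an independent realization of $K\{(mN)^{-1/2}\mathbf 1_L\}$, whose other vertices go to $H_1$. Call its inputs $\xi_{u1},\dots,\xi_{uL}$. All the $\xi_{ui}$ are independent standard normals.

At stage 2, for each $i\in[1:L]$, glue a realization of $K(c_1m^{-\alpha}s)$ onto $(\xi_{ui})_{u\le m}$. Obtain it from one fixed realization of $K(c_1m^{-\alpha}\mathbf 1_m)$ by changing the signs of its inputs. Each new centre has covariance $\mu_2s/\sqrt m$ with $(X_1,\dots,X_m)$, where $\mu_2=c_1m^{-\alpha}N^{-1/2}$.

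At stages $3,\dots,h_2+2$, split the current centres into sets of size $F$. Onto each set, glue a copy of one fixed realization of $K(w\mathbf 1_F)$. The covariance of a new centre has the same form, with $\mu_r=Fw\mu_{r-1}$. Choose $w>0$ so that $\mu_{h_2+2}=(FN)^{-1/2}$, that is,
$$
(Fw)^{h_2}=m^\alpha F^{-1/2}/c_1 .
$$
Then $Fw\ge1$. By the choice of $h_2$, we also have $w\le c_1F^{-\alpha}$ for large $N$, as Lemma 5 requires.

At the last stage, glue $K(c_1m^{-\alpha}\mathbf 1_m)$ onto the $m$ remaining centres, and place its centre at $j$. We have $\Sigma_{AA}=I$, and $\gamma_j$ is a positive multiple of $s$, padded with zeros. Its norm satisfies
$$
\|\gamma_j\|_2^2=c_1^2m^{2-2\alpha}/(FN)\ge c_1^2F/N.\tag{S.5}
$$

**Random placement.** Call the vertices created by one gluing a *unit*. By induction, the inputs at each stage are independent standard normals. The units of a stage are therefore independent, and their common law does not depend on $s$.

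Use fixed positions at the first and last stages. At each intermediate stage $r$, divide $H_r$ into $n_r\gtrsim p/m^2$ slots, each the size of a unit. Place the units in uniformly chosen distinct slots, independently over $r$. Fill the remaining slots with independent vectors that have the marginal law of a unit.

The model remains in $\mathcal F_p(d,\kappa)$. Indeed, integrating out inputs of degree at most one creates no edges and preserves the eigenvalue bounds.

**Information.** The law of Group 1 does not depend on $s$ or on the placements. For $r\ge2$, standardize each slot or unit by a fixed linear map, so that $X_{H_r}$ becomes standard normal. All units of stage $r$ then have the same cross-covariance $G$ with $(X_1,\dots,X_m)$, and the filled slots have cross-covariance zero.

The matrix $G$ is the product of the unit–input covariance, which has norm at most one, and the input–$X$ covariance. It follows that

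- $\|G\|_F^2\le1/N$ at stage 2;
- $\|G\|_F^2\le F\mu_{r-1}^2\le1/N$ at the other intermediate stages;
- $\|G\|_F^2\le m/(FN)$ at the last stage.

Consider two centered Gaussian laws with identity diagonal blocks and cross-covariances $G_1,G_2$ of norm less than one. A Gaussian integral shows that their likelihood ratios against $N(0,I)$ have inner product $\det(I-G_1^\top G_2)^{-1}$. For two placements sharing $O$ slots, $G_1^\top G_2=O\,G^\top G$, and $O\le L\le N/2$. The data of an intermediate group, averaged over placements, therefore satisfy
$$
1+\chi^2\le E(1-O/N)^{-N}\le Ee^{2O}\le\exp\{(e^2-1)L^2/n_r\}=1+o(1).
$$
The last inequality holds because a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4).

Given $s$, the law of Group $r$ depends only on the placement at stage $r$, so the groups remain independent after averaging. Up to total variation $o(1)$, uniformly in $s$, only the last group depends on $s$. Its divergence from the standard normal law is
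$$
-\tfrac N2\log\det(I-G^\top G)\le m/F=o(m).
$$
By Fano's inequality, every rule for recovering a uniform $s\in\mathcal S_m$ errs with probability tending to one. Distinct coefficient vectors are at squared distance at least $\|\gamma_j\|_2^2$. By (S.5), $\mathcal R\gtrsim F/N\asymp N^{-1+\varepsilon}$. ∎
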